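# An Exact Two-PMU Energy Function for Locating Forced Oscillations in Linearized Power Systems with Uncorrelated Ambient Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** No constant quadratic energy function makes every component of a lossy power system passive, so energy-based methods can misplace the source of a forced oscillation. This paper constructs an exact, model-free replacement for linearized systems. It uses one phasor measurement unit (PMU) at a suspect device and one at an unforced reference device. Pairing their oscillation phasors through the inverse of their ambient cross-spectral matrix gives zero if the suspect is unforced, and a positive number, independent of the network, if it is the only source. The cross-spectral matrix must be nonsingular, and the noises of the two devices, the two PMUs and the rest of the system must be mutually uncorrelated. Losses, controllers and topology are arbitrary and unknown. Three converses hold within stable classical systems that may contain series capacitors, constant-power injections and infinite buses. One PMU does not suffice. The new identity is the only equation that the mean and covariance of an unforced pair must satisfy. For independent Gaussian snapshots at the forcing frequency, the associated test needs asymptotically the fewest snapshots possible.

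## I. Introduction

A forced oscillation (FO) persists until the equipment that drives it is found. Operators seldom have an accurate dynamic model during an event, and this accounts for the appeal of the Dissipating Energy Flow (DEF) method [2], [3]. The DEF evaluates one quadratic form in the terminal voltage and current of a device and reads the answer from its sign.

Chevalier, Vorobev and Turitsyn [1] identified the limit of this approach. The DEF is justified when all unforced components are passive, and they proved that no constant transformation makes all components of a lossy classical system passive. They also noted that one oscillation phasor cannot determine a general $2\times2$ admittance, and they proposed the use of surrounding spectral data as future work. Their analysis raises a basic question: can any model-free rule be exact once passivity is lost?

Later methods rotate the energy function [4] or rank cross-spectra of terminal signals [5], without a guarantee for arbitrary non-passive components. Other methods use generator models [6] or fit a swing model [7]. Sun [8] characterizes identifiability when the system model is known. The closest work on FOs is that of Liu, Zhu and Kekatos [9], who locate sources from ambient correlations. Their analysis assumes lossless swing dynamics, a uniform damping ratio, and white noise with variance proportional to inertia.

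This paper answers the question for linearized systems with uncorrelated local noise. Its contributions are the following.

1. We show that no rule based on one PMU, quadratic or not, is correct for all classical systems, when series capacitors and constant-power injections are allowed (Theorem 1).
2. We construct a *mutual energy* from two PMUs. If their cross-spectral matrix is nonsingular, it vanishes for every unforced pair of devices and equals the source's signal-to-noise ratio when the only source is in the pair (Theorem 2).
3. We show that the mean and covariance of an unforced pair obey no further equation (Theorem 3).
4. For independent Gaussian snapshots, we give a test with a finite-sample false alarm bound and an asymptotically optimal record length (Theorem 4).

Several ingredients have precedents. Uncorrelated disturbances are a standard means of identification in econometrics [10] and in harmonic impedance estimation [11]. Minors of covariance matrices in linear networks are studied in [12], and [13] applies the inverse covariance matrix to an anomaly to shortlist its root causes. Our synthesis is in the spirit of [14], and the statistical analysis uses classical likelihood ratio arguments [15], [16]. The new feature of Theorem 2 is that it gives an exact verdict without identifying either device and without observing the rest of the network.

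Section II sets up the model and Section III develops the energy function. Section IV treats finite records and admittance inference. Section V gives a worked example, and Section VI concludes.

## II. Perturbative Network Model with Ambient Noise

### A. Complex Admittance Matrices

At a port, let $x=(\theta,v)$ be the perturbations of voltage angle and log-magnitude. Let $y=(P,Q)$ be the perturbations of the power flowing in. These four variables are an invertible linear function of the rectangular voltage and current perturbations. In these coordinates, the dissipating power of [1] is
$$P^\star=\operatorname{Im}\{x^\dagger y\},$$
and a constant-power element has zero admittance.

A *subsystem* is a device or area attached through $m$ ports. Its stacked vectors $x$ and $y$ have dimension $p=2m$. A plant or feeder has $m=1$; for $m>1$, "its PMU" means measurements on all $m$ ports. At the forcing frequency $\Omega>0$, the Fourier coefficients of subsystem $k$ obey
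$$y_k=\mathcal Y_kx_k+w_k+f_k. \tag{1}$$
Here $\mathcal Y_k\in\mathbb C^{p\times p}$ is an arbitrary admittance, $w_k$ is ambient noise with covariance $N_k$, and $f_k$ is a deterministic forcing phasor. The subsystem is *forced* if $f_k\neq0$.

### B. Network Modeling

Take two disjoint subsystems with the same $m$, a suspect $S$ and a reference $R$. Index the remainder of the system by $0$. Let $x_b$ collect the variables of all buses not interior to $S$ or $R$, and write $x_k=E_k^\top x_b$. Power balance reads
$$\mathcal Y_Bx_b+E_S(w_S+f_S)+E_R(w_R+f_R)+w_0+f_0=0. \tag{2}$$
The nodal matrix $\mathcal Y_B$ includes $\mathcal Y_S$ and $\mathcal Y_R$. We take it to be nonsingular, which excludes an undamped mode at $\Omega$. With $\mathcal Z_{kl}=-E_k^\top\mathcal Y_B^{-1}E_l$,
$$x_k=\mathcal Z_{kS}(w_S+f_S)+\mathcal Z_{kR}(w_R+f_R)+\eta_k+\xi_k, \tag{3}$$
where $\eta_k$ is linear in $w_0$ and $\xi_k$ is linear in $f_0$.

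The PMU of subsystem $k$ reports
$$z_k=C_k\begin{bmatrix}x_k\\y_k\end{bmatrix}+\nu_k. \tag{4}$$
The unknown nonsingular matrix $C_k$ covers gain errors, phase errors and the choice of coordinates, and $\nu_k$ is measurement noise. A PMU is *exact* if $C_k=I$ and $\nu_k=0$.

**Assumption 1.** The vectors $w_S,w_R,w_0,\nu_S,\nu_R$ have zero mean and are mutually uncorrelated.

This assumption is in force throughout. The five covariances are unknown, and correlations within each vector are unrestricted.

**Definition 1.** The *data* of the pair are the mean and covariance of $(z_S;z_R)$:
$$\mu=\begin{bmatrix}\mu_S\\\mu_R\end{bmatrix},\qquad \Sigma=\begin{bmatrix}\Sigma_S&\Phi\\\Phi^\dagger&\Sigma_R\end{bmatrix}.$$

Thus $\mu_k$ is the FO phasor seen by PMU $k$, and $\Phi$ is the ambient cross-spectral matrix at $\Omega$. For two single-port devices, $\Phi$ is $4\times4$.

### C. Classical Systems

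Our guarantees cover arbitrary linear components. Our impossibility results need only the following ones.

**Definition 2.** A *classical system* is built from lines with one fixed ratio $r/X>0$, series and shunt reactances of either sign, resistive loads, constant-power loads and injections, positively damped classical generators, and infinite buses.

These are the element types of [1, Sec. III-B], together with the infinite bus. The line ratio may be as small as desired.

## III. Energy Function Analysis

### A. One PMU Is Not Enough

A *ladder* is a cascade of static classical elements, with all buses at $1\angle0$ and no steady flow in its series elements. Each shunt impedance is paired with a constant-power element that cancels its steady consumption. The *transmission matrix* of a ladder maps $(\theta,v,P,Q)$ at its right end to the same variables at its left end, with power counted from left to right. Let $e_\theta=(1,0,0,0)^\top$.

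**Lemma 1.** *Every real $4\times4$ matrix $T$ with $\det T=1$ and $Te_\theta=e_\theta$ is the transmission matrix of a ladder.*

The proof is in Appendix A.

**Theorem 1.** *Suppose a PMU monitors a single port that splits a power system into two sides. By adding only static classical elements, one can build a second system in which the two sides have changed places relative to the PMU. The two linearized systems have the same eigenvalues, and they give the same PMU record for every realization of noise and forcing.*

*Consequently, no function of one PMU's record identifies the side containing the source in all stable classical systems.*

*Proof.* Call the sides $A$ and $B$, with the measured flow $y$ entering $A$. Then $A$ sees $(x,y)$ and $B$ sees $(x,-y)$. By Lemma 1, some ladder has transmission matrix $\operatorname{diag}(1,1,-1,-1)$.

In place of $A$, connect this ladder followed by $B$. In place of $B$, connect a second copy followed by $A$. Choose the per-unit base and angle reference so that the port voltage is $1\angle0$. Constant-power elements at the ladder ends restore the original steady flows into $A$, into $B$ and through the PMU. They do not affect the linearization.

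When the PMU reads $(x,y)$, side $B$ again sees $(x,-y)$ and side $A$ again sees $(x,y)$. The internal ladder variables are linear functions of $(x,y)$. The two systems therefore have the same equations. ∎

**Remark 1.** A classical generator absorbs $P^\star=\Omega D|\delta|^2$. Its rotor perturbation $\delta$ is a nonzero multiple of $\theta\cos\varphi-v\sin\varphi$, where $\varphi$ is the load angle. Two parallel generators whose load angles differ modulo $\pi$ thus have a positive definite $P^\star$. Seen through the ladder above, their $P^\star$ is negative definite. Hence the assertion of [1, Thm. 4], that a network equivalent cannot have two negative eigenvalues, fails when series capacitors and constant-power injections are admitted.

### B. The Mutual Energy of Two Subsystems

The passivity transformation of [1] pairs the variables of one port through a fixed matrix. We pair the variables of two subsystems through a measured matrix.

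**Definition 3.** When $\Phi$ is nonsingular, the *mutual energy* of $S$ and $R$ is
$$W=\mu_R^\dagger\,\Phi^{-1}\mu_S. \tag{5}$$

**Theorem 2.** *Consider any system (1)–(4) satisfying Assumption 1. The matrix $\Phi$ is nonsingular if and only if $N_S$, $N_R$, $\mathcal Z_{SR}$ and $\mathcal Z_{RS}$ are nonsingular. In that case:*

*(a) If $S$ and $R$ are unforced, then $W=0$, whatever sources act elsewhere.*

*(b) If the only forcing is in $k\in\{S,R\}$, then*
$$W=f_k^\dagger N_k^{-1}f_k>0. \tag{6}$$

*Proof.* By (1) and (4),
$$z_k=T_k\begin{bmatrix}x_k\\w_k+f_k\end{bmatrix}+\nu_k,\qquad T_k=C_k\begin{bmatrix}I&0\\\mathcal Y_k&I\end{bmatrix}, \tag{7}$$
and $T_k$ is nonsingular. Assumption 1 and (3) give
$$\Phi=T_S\Phi_0T_R^\dagger,\qquad \Phi_0=\begin{bmatrix}K&\mathcal Z_{SR}N_R\\N_S\mathcal Z_{RS}^\dagger&0\end{bmatrix}, \tag{8}$$
where $K=\operatorname{Cov}(x_S,x_R)$. Since $p$ is even,
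$$\det\Phi_0=\det(\mathcal Z_{SR}N_R)\,\det(N_S\mathcal Z_{RS}^\dagger). \tag{9}$$
This proves the first claim.

Let $\bar x_k$ be the mean of $x_k$, so that $\mu_k=T_k(\bar x_k;f_k)$. The matrices $T_S$ and $T_R$ cancel in (5), leaving
$$W=\bar x_R^\dagger b_1+f_R^\dagger b_2,\qquad\text{where}\qquad \Phi_0\begin{bmatrix}b_1\\b_2\end{bmatrix}=\begin{bmatrix}\bar x_S\\f_S\end{bmatrix}. \tag{10}$$
The second block row gives $b_1=(\mathcal Z_{RS}^\dagger)^{-1}N_S^{-1}f_S$. If $f_R=0$, then $\bar x_R=\mathcal Z_{RS}f_S+\xi_R$, and so
$$W=\big(f_S+\mathcal Z_{RS}^{-1}\xi_R\big)^\dagger N_S^{-1}f_S. \tag{11}$$
Setting $f_S=0$ proves (a). Setting $\xi_R=0$ proves (b) for $k=S$. Interchanging $S$ and $R$ conjugates $W$, which proves (b) for $k=R$. ∎

The value (6) is a property of the source alone. Line losses, voltage regulators, resonance, the choice of partner and the PMU calibration have all dropped out. The nonsingularity condition can be checked on the data.

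**Corollary 1.** *Suppose $\Phi$ is nonsingular and the source lies in exactly one of $S$, $R$ and the remainder. The FO changes the determinant of the cross-spectral matrix if and only if the source is in $S$ or $R$.*

*Proof.* With the FO present, $\mathbb E[z_Sz_R^\dagger]=\Phi+\mu_S\mu_R^\dagger$. Its determinant is $(1+W)\det\Phi$. ∎

An outside FO may thus produce a large peak in every entry of the matrix, but it produces none in the determinant.

If $R$ is known to be unforced, Theorem 2 settles the status of $S$. Otherwise there are two ways to finish.

**Corollary 2.** *Suppose $\Phi$ is nonsingular and the only source is in one of $S$ and $R$.*

*(a) Let $R'$ be a third subsystem, disjoint from both, such that $(S,R')$ satisfies Assumption 1 and has a nonsingular cross-spectral matrix. The source is in $S$ if and only if the mutual energy of $S$ and $R'$ is nonzero.*

*(b) If $\nu_S=\nu_R=0$ and $\Sigma\succ0$, exactly one of the two blocks of $\Sigma^{-1}\mu$ is nonzero, and it belongs to the source.*

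*Proof.* Part (a) is Theorem 2. For (b), which is the precision matrix idea of [13], define
$$A_k^{\circ\dagger}=[\,0\;\;I\,]\,T_k^{-1}. \tag{12}$$
Say the source is in $S$. Since $w_S$ and $f_S$ enter the equations identically, $\mu=\operatorname{Cov}(z,w_S)N_S^{-1}f_S$. Also $w_S=A_S^{\circ\dagger}(z_S-\mu_S)$. Hence $\Sigma^{-1}\mu=(A_S^\circ N_S^{-1}f_S;\,0)$. ∎

### C. Completeness

We next show that (5) captures every equation satisfied by the data of an unforced pair.

**Definition 4.** Let $\mathcal N$ be the set of $(\mu,\Sigma)$ with $\Sigma\succ0$ for which there are rank-$p$ matrices $A_S,A_R\in\mathbb C^{2p\times p}$ satisfying
$$A_S^\dagger\mu_S=0,\qquad A_R^\dagger\mu_R=0,\qquad A_S^\dagger\Phi A_R=0. \tag{13}$$

By (7), the data of any unforced pair with $\Sigma\succ0$ lie in $\mathcal N$, with $A_k=A_k^\circ$.

**Lemma 2.** *If $\Sigma\succ0$ and $\Phi$ is nonsingular, then $(\mu,\Sigma)\in\mathcal N$ if and only if $W=0$.*

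*Proof.* Under (13), a dimension count gives $\operatorname{range}(\Phi A_R)=\ker A_S^\dagger$. This space contains $\mu_S$. So $\Phi^{-1}\mu_S$ lies in the range of $A_R$, which is orthogonal to $\mu_R$.

Conversely, let $W=0$. Choose the range of $A_R$ to be a $p$-dimensional subspace of $\mu_R^\perp$ containing $\Phi^{-1}\mu_S$. Choose $A_S$ to span the orthogonal complement of $\operatorname{range}(\Phi A_R)$. Then (13) holds. ∎

**Lemma 3.** *Take $x_b=(x_S;x_R)$. Prescribe complex matrices $\mathcal Y_S,\mathcal Y_R$, a nonsingular $\mathcal Y_B$, the covariances of $w_S,w_R,w_0$, and a vector $f_0$. Some asymptotically stable classical system has these values at $\Omega$. Its noise comes from independent load fluctuations, and its only forcing is one cyclic load in the remainder.*

The proof is in Appendix B.

**Theorem 3.** *Every point of $\mathcal N$ is a limit of data of stable classical systems with exact PMUs in which $S$ and $R$ are unforced. In particular, data with $\Sigma\succ0$ and nonsingular $\Phi$ are such a limit if and only if $W=0$.*

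*Proof.* Let $z$ be a random vector whose mean and covariance satisfy (13). After applying to each $z_k$ a matrix arbitrarily close to $I$, we may assume that the lower $p\times p$ block of $A_k$ is nonsingular. Normalize $A_k^\dagger=[-\mathcal Y_k\;\;I]$, write $z_k=(x_k;y_k)$, and put $w_k=y_k-\mathcal Y_kx_k$. By (13), $w_S$ and $w_R$ have zero mean and are uncorrelated.

Regress $x_b=(x_S;x_R)$ on $w=(w_S;w_R)$:
$$x_b=\mathcal Zw+\eta+\xi.$$
Here $\xi$ is constant, and $\eta$ has zero mean and is uncorrelated with $w$. Perturb $\mathcal Z$ to make it nonsingular, keeping $w,\eta,\xi$ and $\mathcal Y_k$ fixed. The data move by an arbitrarily small amount.

Now (1) and (2) hold with
$$\mathcal Y_B=-\mathcal Z^{-1},\qquad w_0=\mathcal Z^{-1}\eta,\qquad f_0=\mathcal Z^{-1}\xi,\qquad f_S=f_R=0.$$
Lemma 3 realizes these values. The last claim follows from Lemma 2, Theorem 2(a) and the continuity of $W$. ∎

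Knowing that the system is classical and stable therefore adds no further equation.

## IV. Practical Applications of the Mutual Energy

### A. Source Location from Finite Records

In practice, $\mu$ and $\Sigma$ are estimated from the Fourier coefficients of $n$ data segments, referred to a common time origin. We adopt the usual idealization for long segments.

**Assumption 2.** The $n>4p$ snapshots of $(z_S;z_R)$ are independent circular complex Gaussian vectors with mean $\mu$ and covariance $\Sigma\succ0$.

Let $G_k=\Sigma_k+\mu_k\mu_k^\dagger$ and $A=\operatorname{diag}(A_S,A_R)$. Define
$$J(\mu,\Sigma)=\min_{A_S,A_R}\ \log\frac{\det(A_S^\dagger G_SA_S)\,\det(A_R^\dagger G_RA_R)}{\det(A^\dagger\Sigma A)}, \tag{14}$$
where $A_S$ and $A_R$ range over $2p\times p$ matrices of rank $p$. The ratio depends only on their column spaces, which form a compact set. So the minimum exists and $J$ is continuous.

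Let $\hat J$ be (14) evaluated at the sample mean and the sample covariance, normalized by $1/n$. Let $\gamma_\alpha$ be the upper $\alpha$-quantile of the Gamma distribution with shape $p(p+2)$ and unit scale. The test raises an alarm when
$$(n-2p)\,\hat J>\gamma_\alpha. \tag{15}$$
For single-port devices and $\alpha=0.01$, the threshold is about $16.0$.

**Theorem 4.** *Let Assumptions 1 and 2 hold.*

*(a) For every system in which $S$ and $R$ are unforced, and every $n>4p$, test (15) raises an alarm with probability at most $\alpha$.*

*Now fix a system with $J=J(\mu,\Sigma)>0$. This includes every system in case (b) of Theorem 2. Fix $\epsilon\in(0,1)$ and let $\alpha\to0$.*

*(b) If $n\ge(1+\epsilon)\log(1/\alpha)/J$, the alarm probability of (15) tends to one.*

*(c) Take any test based on these snapshots whose false alarm probability is at most $\alpha$ on all stable classical systems with $S$ and $R$ unforced. If $n\le(1-\epsilon)\log(1/\alpha)/J$, its alarm probability tends to zero.*

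The proof is in Appendix C.

**Remark 2.** The choice of reference matters. Suppose the PMUs are exact and only $S$ is forced. In (14), choose $A_R=A_R^\circ$ and
$$A_S^\dagger z_S=x_S-\mathcal Z_{SS}(y_S-\mathcal Y_Sx_S)=\mathcal Z_{SR}w_R+\eta_S.$$
This gives
$$J\le\log\det\!\big(I+\operatorname{Cov}(\eta_S)^{-1}\mathcal Z_{SR}N_R\mathcal Z_{SR}^\dagger\big).$$
A reference that contributes little to the ambient voltage at the suspect therefore requires a long record, however strong the FO is. By Theorem 4(c), no other model-free test on the same snapshots avoids this cost.

### B. A Closed-Form Algorithm

The minimization (14) is small but nonconvex. The following conservative version needs only singular values.

**Algorithm 1: Mutual Energy Test**

1. Arrange the snapshots of PMU $k$ as the columns of a $2p\times n$ matrix. Orthonormalize its rows to obtain $U_k$.
2. With $e=(1,\dots,1)^\top/\sqrt n$, compute the smallest singular value $\sigma$ of
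$$B=\begin{bmatrix}U_SU_R^\dagger&U_Se\\(U_Re)^\dagger&0\end{bmatrix}.$$
3. Report a source in $S$ or $R$ if $(n-2p)\sigma^2>2\gamma_\alpha$.

**Proposition 1.** *Under Assumptions 1 and 2, Algorithm 1 has false alarm probability at most $\alpha$. If $\Phi$ is nonsingular and $W\ne0$, its alarm probability tends to one as $n\to\infty$ with $\alpha$ fixed.*

*Proof.* A minimizer of the sample version of (14) selects a $p$-dimensional subspace of the row space of each $U_k$. Let the rows of $V_k$ be an orthonormal basis of that subspace. Put $a=\|V_Se\|$, $b=\|V_Re\|$ and $c=\|V_SV_R^\dagger\|_F$.

The number $\exp(-\hat J)$ is the Gram determinant of $e^\top$ and the rows of $V_S$ and $V_R$. Let $\Pi$ project onto the span of $e$ and the columns of $V_S^\dagger$. Then
$$\hat J=-\log(1-a^2)-\log\det(I-V_R\Pi V_R^\dagger)\ \ge\ a^2+\max(b^2,c^2).$$

After unitary changes of basis, $B$ has a $(p+1)\times(p+1)$ submatrix with squared Frobenius norm $a^2+b^2+c^2$. Setting this submatrix to zero makes $B$ singular, because $B$ has order $2p+1$. Hence $\sigma^2\le a^2+b^2+c^2\le2\hat J$, and Theorem 4(a) applies.

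By the law of large numbers, the singular values of $B$ converge to those of
$$\begin{bmatrix}G_S^{-1/2}&0\\0&1\end{bmatrix}\begin{bmatrix}\Phi+\mu_S\mu_R^\dagger&\mu_S\\\mu_R^\dagger&0\end{bmatrix}\begin{bmatrix}G_R^{-1/2}&0\\0&1\end{bmatrix}.$$
The middle factor has determinant $-W\det\Phi\neq0$, so $\sigma$ has a positive limit. ∎

### C. Admittance Inference

The same identity addresses the underdetermined inference problem of [1, Sec. III-C]. Suppose Assumption 1 holds for every pair of monitored subsystems. For two unforced subsystems $R,R'$ with nonsingular $\Phi'=\operatorname{Cov}(z_{R'},z_R)$, define the scalar signal
$$u=(\Phi'^{-1}\mu_{R'})^\dagger z_R. \tag{16}$$

**Proposition 2.** *Stack $p$ signals of the form (16), taken from references disjoint from $S$, into a vector $\mathbf u$. Suppose $C_S=I$, and write the measured vector as $z_S=(\hat x;\hat y)$. If $\operatorname{Cov}(\hat x,\mathbf u)$ is nonsingular, then*
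$$\mathcal Y_S=\operatorname{Cov}(\hat y,\mathbf u)\operatorname{Cov}(\hat x,\mathbf u)^{-1},\qquad f_S=\mathbb E\hat y-\mathcal Y_S\,\mathbb E\hat x.$$
*This holds whether or not $S$ is forced, and for any $N_S$.*

*Proof.* Apply (10) with $R'$ in place of $S$. Since $R'$ is unforced, $b_1=0$. By (7), $u$ is then a linear function of $w_R$ and $\nu_R$ alone. The residual $\hat y-\mathcal Y_S\hat x$ equals $f_S$ plus a linear function of $w_S$ and $\nu_S$. It therefore has mean $f_S$ and is uncorrelated with $\mathbf u$. ∎

The FO thus isolates a component of each reference's own noise, which then serves as an instrument in the sense of [10].

## V. Test Results

The following example is computed exactly and can be checked by hand. One bus, at $1\angle0$, is tied to an infinite bus through a unit reactance. Two devices with exact PMUs are attached to it.

- The suspect is an unloaded classical generator with $X_d'=M\Omega^2=D\Omega=1$.
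- The reference is a load of conductance $1/2$, with a constant-power injection that supplies its steady demand.

The system is stable, and
$$\mathcal Y_S=\begin{bmatrix}1+j&0\\0&1\end{bmatrix},\qquad \mathcal Y_R=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad \mathcal Y_B=\begin{bmatrix}2+j&1\\0&2\end{bmatrix}.$$
With $N_S=N_R=10I$ and $\operatorname{Cov}(w_0)=20I$, equation (8) gives
$$\Phi=\begin{bmatrix}10&-4+2j&-8+4j&2-j\\-4-2j&10&10&-5\\6+8j&-6-2j&-12-4j&3+j\\-2-j&5&5&-5\end{bmatrix}.$$

We apply the forcing $f=(-2j,-2)$, first inside $S$ and then at the bus, outside both devices. In both cases $\mu_R=(j,1,1,0)$.

| Source | $\mu_S$ | $\Phi^{-1}\mu_S$ | $P^\star_S$ | $P^\star_R$ | $W$ |
|---|---|---|---|---|---|
| In $S$ | $(j,\,1,\,-1-j,\,-1)$ | $\frac15(1+2j,\,2-2j,\,3j,\,3)$ | $+1$ | $-1$ | $4/5$ |
| Outside | $(j,\,1,\,-1+j,\,1)$ | $\frac15(0,\,j,\,-j,\,-1)$ | $+1$ | $-1$ | $0$ |

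The DEF gives the same readings in the two cases, and in both it points to the unforced load. The mutual energy separates them using only $\Phi$, $\mu_S$ and $\mu_R$. Its nonzero value equals $f^\dagger N_S^{-1}f=8/10$, as (6) requires.

## VI. Conclusion and Future Work

Exact model-free source location does not require passivity. One PMU is insufficient over the classical systems of Definition 2. With uncorrelated local noise and a nonsingular cross-spectral matrix, a second PMU at an unforced device determines whether the suspect contains a single source, in any linearized network. For independent Gaussian snapshots, the record length that is asymptotically necessary and sufficient is $\log(1/\alpha)/J$.

The assumptions indicate what remains to be done. Theorem 2 needs noise in both power channels of each device, so it excludes a generator excited only by torque noise. Proposition 2 covers that case when enough references are available. Disturbances shared by the suspect and the reference violate Assumption 1. The lower bound concerns two PMUs at one frequency, and further sensors or frequencies may shorten the record. The method has not been tested on simulated or field data, and measuring $J$ on real networks is the next step.

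## Appendix A

*Proof of Lemma 1.* Let $E_{ab}$ denote the matrix units indexed by $(\theta,v,P,Q)$. At the ladder's operating point, $\Delta V=v+j\theta$ and $\Delta I=P-jQ$. A series impedance $r+jX$ therefore has transmission matrix
$$I+X(E_{\theta P}+E_{vQ})+r(E_{vP}-E_{\theta Q}).$$
A series reactance can cancel the reactance of a line. So the set $\mathcal G$ of ladder matrices is the set of products of
$$I+X(E_{\theta P}+E_{vQ}),\qquad I+\beta E_{Qv},\qquad I+r(E_{vP}-E_{\theta Q}),\qquad I+\kappa E_{Pv},$$
with $X,\beta\in\mathbb R$ and $r,\kappa\ge0$. The second and fourth families are the reactive and resistive shunts.

The first two families generate a group. It acts on $(v,Q)$ as all of $SL_2(\mathbb R)$, and on $(\theta,P)$ by commuting shears. The group $SL_2(\mathbb R)$ is generated by its commutators. Hence $\mathcal G$ contains every matrix that fixes $(\theta,P)$ and acts on $(v,Q)$ with determinant one. In particular, it contains $F=\operatorname{diag}(1,-1,1,-1)$ and $I+tE_{vQ}$. Multiplying by a series reactance shows that it also contains $I+tE_{\theta P}$ for all real $t$.

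Conjugation by $F$ reverses the signs of $r$ and $\kappa$. Every generator thus has its inverse in $\mathcal G$, so $\mathcal G$ is a group.

Every element of $\mathcal G$ fixes $e_\theta$ and so induces a map on $(v,P,Q)$. The induced maps include all shears along $E_{vQ},E_{Qv},E_{vP},E_{Pv}$, and these generate $SL_3(\mathbb R)$.

It remains to obtain the matrices that induce the identity, namely $I+e_\theta\ell^\top$ with $\ell^\top e_\theta=0$. One of them, $I+E_{\theta P}$, lies in $\mathcal G$. Conjugation acts on $\ell$ through $SL_3(\mathbb R)$, which is transitive on nonzero covectors. So all of them lie in $\mathcal G$. ∎

## Appendix B

*Proof of Lemma 3.* All buses are at $1\angle0$. Each of the three subsystems is given its own infinite bus.

*Couplers.* For a nonsingular real $2\times2$ matrix $H$, Lemma 1 provides ladders from bus $a$ to bus $b$ with transmission matrices
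$$\begin{bmatrix}I&\pm H^{-1}\\0&\pm I\end{bmatrix}.$$
Each draws $H(x_a-x_b)$ from $a$, and they deliver $\pm H(x_a-x_b)$ to $b$. In parallel, they draw $2H(x_a-x_b)$ from $a$ and nothing from $b$.

Every real matrix is a sum of two nonsingular ones, and $x_b=0$ at an infinite bus. By parallel connection, we can therefore draw from any bus any real linear function of the bus variables of its subsystem, without loading the other buses. Call a scalar function of this kind a *signal*. A load fluctuation $d(t)$ becomes a signal if it is placed at a new bus $c$ from which a coupler draws $x_c$, since power balance then gives $x_c=-d$.

*Filters.* Given a signal $u$, attach an unloaded generator with reactance $X$ to a new bus $c$. It draws $(\theta_c-\delta,\,v_c)/X$ and obeys $M\ddot\delta+D\dot\delta=(\theta_c-\delta)/X$. Add couplers that draw $(\theta_c-u,\,v_c)/X$.

Power balance gives $v_c=0$ and $\delta=2\theta_c-u$, so $\delta$ is a signal. The swing equation gives
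$$\delta=g(s)u,\qquad g(s)=\frac1{1+2X(Ms^2+Ds)}.$$
By cascading filters, we can build any subsystem $y=\mathcal Y(s)x+L(s)d$ in which $\mathcal Y$ and $L$ are polynomials in $g(s)$ with real matrix coefficients.

*Interpolation.* The number $g(j\Omega)$ is not real. Every complex matrix therefore equals $H+H'g(j\Omega)$ for unique real $H,H'$, which depend linearly on it. This realizes $\mathcal Y_S$ and $\mathcal Y_R$. Any covariance $LL^\dagger$ is realized by passing independent unit white load noises through $L$. The vector $f_0$ is realized in the same way from one cyclic load.

The group $GL_{2p}(\mathbb C)$ is connected, so every neighborhood of $I$ generates it. We can thus write $\mathcal Y_B=\mathcal Y_B(j\Omega)$, where
$$\mathcal Y_B(s)=\prod_i\big(I+H_i+H_i'g(s)\big),\qquad \|H_i\|+\|H_i'\|\sup_{\operatorname{Re}s\ge0}|g(s)|<1.$$
Give the remainder the admittance $\mathcal Y_B(s)-\operatorname{diag}(\mathcal Y_S(s),\mathcal Y_R(s))$.

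*Stability.* The matrix $\mathcal Y_B(s)$ is nonsingular at infinity, so the algebraic equations are uniquely solvable. It is also nonsingular for $\operatorname{Re}s\ge0$, where $g$ has no poles. A mode with $\operatorname{Re}s\ge0$ would satisfy $\mathcal Y_B(s)x_b=0$, so $x_b=0$. Each filter in each cascade would then vanish in turn. Hence no such mode exists. ∎

## Appendix C

*Proof of Theorem 4.* We first show that
$$J(\mu,\Sigma)=\min_{(\mu',\Sigma')\in\mathcal N}\operatorname{KL}\big(\mathcal{CN}(\mu,\Sigma)\,\|\,\mathcal{CN}(\mu',\Sigma')\big). \tag{17}$$
Fix $A$. Condition (13) for the second law says that $A^\dagger z$ is distributed as $\mathcal{CN}(0,\operatorname{diag}(H_S,H_R))$ for some $H_k\succ0$. By the chain rule, the divergence is at least the divergence between the two laws of $A^\dagger z$. Equality is attained by keeping the conditional law of the remaining coordinates. The marginal divergence is
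$$\sum_{k\in\{S,R\}}\Big[\log\det H_k+\operatorname{tr}\big(H_k^{-1}A_k^\dagger G_kA_k\big)\Big]-\log\det(A^\dagger\Sigma A)-2p.$$
It is minimized at $H_k=A_k^\dagger G_kA_k$, where it equals the objective in (14). This proves (17).

In particular, $J=0$ exactly on $\mathcal N$. By Lemma 2, $J>0$ in case (b) of Theorem 2.

*Part (a).* Evaluate the sample objective at $A_k=A_k^\circ$ and call the result $-\log\Lambda$. Then $\hat J\le-\log\Lambda$.

The vectors $A_S^{\circ\dagger}z_S$ and $A_R^{\circ\dagger}z_R$ are jointly circular Gaussian, centered and uncorrelated, hence independent. Whitening each leaves $\Lambda$ unchanged. Their snapshots then form $2p$ independent standard complex Gaussian vectors $s_1,\dots,s_p,t_1,\dots,t_p$ in $\mathbb C^n$, and
$$\Lambda=\frac{\det\operatorname{Gram}(e,s_1,\dots,s_p,t_1,\dots,t_p)}{\det\operatorname{Gram}(s_1,\dots,s_p)\,\det\operatorname{Gram}(t_1,\dots,t_p)}.$$

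Apply Gram–Schmidt to all three determinants. Each vector contributes the ratio of its squared projections onto two nested subspaces determined by the earlier vectors.

- For $s_i$, the dimensions are $n-i$ and $n-i+1$. The ratio is $\operatorname{Beta}(n-i,\,1)$.
- For $t_i$, the dimensions are $n-p-i$ and $n-i+1$. The ratio is $\operatorname{Beta}(n-p-i,\,p+1)$.

These conditional laws do not depend on the earlier vectors, so the factors are independent. For integer $b$, the variable $-\log\operatorname{Beta}(a,b)$ is distributed as a sum of independent exponentials with rates $a,\dots,a+b-1$. Thus $-\log\Lambda$ is a sum of $p(p+2)$ independent exponentials, each with rate at least $n-2p$. So $(n-2p)\hat J$ is stochastically dominated by the Gamma law that defines $\gamma_\alpha$.

*Part (b).* Put $L=\log(1/\alpha)$. As $\alpha\to0$, we have $\gamma_\alpha/L\to1$ and $n\to\infty$. Also $\hat J\to J$ almost surely, by continuity. So $(n-2p)\hat J\ge(1+\epsilon/2)L>\gamma_\alpha$ with probability tending to one.

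*Part (c).* Let $\mathsf P_1$ be the snapshot law of the fixed system. By (17) and Theorem 3, some stable classical system with $S$ and $R$ unforced has a snapshot law $\mathsf P_0$ with
$$\operatorname{KL}(\mathsf P_1\|\mathsf P_0)\le(1+\epsilon/2)J.$$
Let $\ell$ be the log-likelihood ratio of the $n$ snapshots. Under $\mathsf P_1$, it has mean at most $(1-\epsilon/2)L$ and variance $O(L)$. For any $\tau$,
$$\mathsf P_1(\text{alarm})\le \exp(\tau)\,\mathsf P_0(\text{alarm})+\mathsf P_1(\ell>\tau).$$
Take $\tau=(1-\epsilon/4)L$. The first term is at most $\alpha^{\epsilon/4}$, and the second tends to zero by Chebyshev's inequality. ∎
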